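# Tensor robust principal component analysis beyond the convex threshold at fixed rank via the nuclear over Frobenius ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Lou, Tian and Wang observed numerically that minimizing the ratio of the tensor nuclear and Frobenius norms (TNF), started from the convex solution, recovers tensors that the convex model misses. We prove such an advantage and find its exact threshold.

We consider $n\times n\times n_3$ tensors with fixed $n_3$ and fixed tubal rank. Their singular values are nearly equal, and their singular vectors are spread out, with little energy in unusually large slices. Each entry is clean with probability $p=o(1/\log n)$ and otherwise carries an error of random sign. We linearize the ratio repeatedly, under given bounds on the horizontal and lateral slice norms.

If the errors are large relative to the entries, or the product of the two normalized bounds is $o(\log n)$, the iteration reaches the true tensor in finitely many steps once $p\kappa>(1+\epsilon)\sqrt{2\log n}$. Here $\kappa$ is the smallest $\ell_1/\ell_F$ ratio on the singular subspaces. Below $(1-\epsilon)\sqrt{2\log n}$, the true tensor is not even stationary.

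For Gaussian factors and $\pm1$ errors, the threshold is $p^2nn_3=\pi\log n$, whereas the convex model fails for every weight below $5\pi\log n$. On some rank-one classes with errors of arbitrary size, the iteration attains the information-theoretic limit. On others, it needs polynomially fewer clean entries than the convex model.

## 1 Introduction

Robust principal component analysis separates a data array into a low-rank part $L_0$ and an error part $E_0$ of unknown support. The standard method is the convex program

$$\min_L\ \|L\|_*+\lambda\|X-L\|_1,\qquad X=L_0+E_0. \tag{1}$$

Its exact recovery theory is due to Candès et al. [3] for matrices. Lu et al. [13] extended it to tensor robust principal component analysis (TRPCA), using the tensor nuclear norm (TNN) of the t-SVD [11].

With random error signs, (1) tolerates any fixed corruption rate below one [7]. At fixed rank, therefore, the natural place to compare methods is where the clean fraction $p$ tends to zero. For matrices of rank $r$ and coherence $\mu$, Chen et al. [4] proved that $p^2n\ge C\mu r\log^6n$ suffices. McCoy and Tropp [14] obtained sharp constants when one component is randomly rotated, which removes the entrywise structure of the errors.

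The nuclear norm shrinks the tensor that it is meant to recover. Scale-invariant ratios were introduced to reduce this bias, first for vectors [16, 19, 20] and then for tensors [21]. Zheng, Lou, Tian and Wang [22] applied the TNF ratio $\|L\|_*/\|L\|_F$ to TRPCA. They start their solver at the solution of (1) and report a larger region of success.

Their recovery theorem concerns local minimality, as does recent work on factorized models [8]. Local minimality does not say that the true tensor can be reached from the convex solution, and this is the point at issue when the convex solution is wrong. We know of no earlier proof that a ratio-based method recovers $L_0$ where (1) fails for every $\lambda$. We give one at fixed rank, for nearly equal singular values and under the spreading conditions of Sect. 2.3.

- We prove that a linearized TNF iteration, started at the convex solution and kept within given slice bounds, returns $L_0$ exactly after finitely many convex programs (Theorem 3).
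- We prove a converse (Theorem 2). The two results meet at $p\kappa=\sqrt{2\log n}$ when the errors are large or the slice bounds have a small product. The coherence does not appear in this threshold.
- We separate TNF from every tuning of (1). In the synthetic model of [22], the convex model needs at least $\sqrt5$ times as many clean entries. On rank-one classes with a few bright rows, the gap can be a power of $n$ (Corollaries 1 and 2).

Several ingredients come from earlier work. The linearization follows [9, 19]. The advantage of flat signals for ratio penalties is discussed in [20]. Corrections of a convex estimate by further convex programs are analyzed in [6, 10, 15]. The passage from almost exact to exact recovery is familiar from community detection [1]. Adversarial changes that are harmless for convex programs are known to create spurious minima in nonconvex ones [5], which is why we track the error magnitudes.

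Sect. 2 describes the model and its stationary points, and Sect. 3 the algorithm. Sect. 4 compares it with (1), and Sect. 5 concludes. The proofs are in the appendices.

## 2 TNF-based TRPCA model and recovery guarantee

### 2.1 Notations and preliminary

The integers $r$ and $n_3$ are fixed, $n\to\infty$, and $N=nn_3$. "With high probability" means with probability tending to one. Constants $C$ depend only on $r$ and $n_3$.

We write $AB$ for the t-product, $A^*$ for the transpose, and $\mathcal I$ for the identity tensor [11]. If $\bar A^{(k)}$ are the frontal slices after a discrete Fourier transform along the tubes, then

$$\|A\|_*=\frac1{n_3}\sum_k\|\bar A^{(k)}\|_*,\qquad \|A\|=\max_k\|\bar A^{(k)}\|.$$

The norms $\|\cdot\|_F$ and $\|\cdot\|_1$ and the inner product are entrywise. As for matrices,

$$|\langle A,B\rangle|\le\|A\|\|B\|_*,\qquad \|AB\|_*\le\|A\|_F\|B\|_F,$$

and multiplication by $A$ increases the nuclear and Frobenius norms by at most the factor $\|A\|$. Also $\|A\|\le C\|A\|_F$ and $\|A\|_F\le C\|A\|_*$. These three norms are equivalent on tensors of bounded tubal rank.

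The $i$th horizontal slice is $A_i$, its Frobenius norm is $|A_i|$, and $\|A\|_{2,1}=\sum_i|A_i|$. Each entry in tube $(i,j)$ of $AB^*$ is at most $|A_i||B_j|$ in absolute value.

Let $L_0=USV^*$ be a skinny t-SVD, with $U,V\in\mathbb R^{n\times r\times n_3}$. We assume that every Fourier slice of $L_0$ has rank $r$, and put $\sigma=\|L_0\|$.

**Definition 1.** The *spectral spread* $\eta$ is the least number such that all $rn_3$ nonzero singular values lie in $[(1-\eta)\sigma,\sigma]$. The *ratio constant* is

$$\kappa=\min_{0\ne a\in\mathbb R^{1\times r\times n_3}}\ \min\left\{\frac{\|aU^*\|_1}{\|aU^*\|_F},\ \frac{\|aV^*\|_1}{\|aV^*\|_F}\right\}\le\sqrt N .$$

We also set $\nu_1=\sqrt N\max_i|U_i|$ and $\nu_2=\sqrt N\max_j|V_j|$.

The usual coherence is proportional to $\max(\nu_1,\nu_2)^2$. Every rank-one matrix has $\eta=0$.

### 2.2 TNF-based TRPCA model

The entries of $\Xi=\operatorname{sgn}(E_0)$ are independent. Each is $0$ with probability $p$, and $+1$ or $-1$ with probability $(1-p)/2$ each. The clean set is $\Gamma=\{\Xi=0\}$, and $H_\Gamma$ is the restriction of $H$ to it. The error magnitudes may be chosen by an adversary who knows $L_0$ and $\Xi$.

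Let $L^{(0)}$ be any solution of (1) with weight $\lambda_0=1/(3\sqrt N)$. We are given bounds $R_1\ge3\nu_1$ and $R_2\ge3\nu_2$, and we put $R=\max(R_1,R_2)$. Define

$$\mathcal C=\left\{L:\ |L_i|\le \frac{R_1\|L^{(0)}\|}{\sqrt N},\quad |(L^*)_j|\le \frac{R_2\|L^{(0)}\|}{\sqrt N}\quad\text{for all }i,j\right\}.$$

We study the model of [22] restricted to this convex set:

$$\min_{L\in\mathcal C}\ \frac{\|L\|_*}{\|L\|_F}+\lambda\|X-L\|_1,\qquad \lambda=\frac{\lambda_0}{\|L^{(0)}\|_F}. \tag{2}$$

A point is *stationary* if the directional derivative is nonnegative in every feasible direction.

### 2.3 Recovery guarantee

Put $\gamma=p\kappa$ and $M=\gamma^{1/3}$. Let $\omega^2$ be the total squared norm of the horizontal slices of $U$ and $V$ whose norm exceeds $M/\sqrt N$. Finally, let

$$\delta=\frac1{(\gamma+R)\log n}.$$

We fix $\epsilon\in(0,1)$ and make three assumptions. The constant $C_0$ depends only on $r$ and $n_3$.

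**A1.** $\eta\le1/2$, and $\kappa/\sqrt N$ is bounded away from zero.

**A2.** $p\log n\to0$ and $\omega=o(\delta)$.

**A3.** One of the following holds.

(a) The error magnitudes are arbitrary, and
$$p\kappa\ge(1+\epsilon)\sqrt{2\log n}+C_0\left(\eta R+\sqrt{R_1R_2}\right).$$

(b) Every nonzero error has magnitude at least $8\sigma R_1R_2/N$, and
$$p\kappa\ge(1+\epsilon)\sqrt{2\log n}+C_0\,\eta R .$$

Assumption A2 allows very large slices, provided that they carry little total energy. For scale in A3(b), the entries of $L_0$ are at most $\sigma R_1R_2/(9N)$.

**Theorem 1.** *Under A1–A3, with high probability, $\|L^{(0)}-L_0\|_*=o(\delta\sigma)$, and $L_0$ is the unique stationary point of (2) in the ball $\|L-L_0\|_*\le\delta\sigma$.*

**Theorem 2.** *Suppose that $p\to0$, $\max(\nu_1,\nu_2)=o(\sqrt{N/\log n})$ and $p\kappa\le(1-\epsilon)\sqrt{2\log n}$. With high probability, for all $\lambda>0$ and all error magnitudes, the objective of (2) has a negative directional derivative at $L_0$.*

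The two conditions on $p\kappa$ match when $\eta R=o(\sqrt{\log n})$ and, in case (a), $R_1R_2=o(\log n)$.

*Remark 1.* Theorem 1 of [22], read with fixed constants and with the Bernoulli sampling used in its proof, allows clean fractions of order $(\log n)/n$. Theorem 2 shows that local minimality fails in that part of the range. We do not use that result.

## 3 Algorithmic developments

### 3.1 Numerical algorithm

For $L'\ne0$, define the convex function

$$\Phi_{L'}(L)=\|L\|_*-\frac{\|L'\|_*}{\|L'\|_F^2}\langle L',L\rangle+\lambda\|L'\|_F\|X-L\|_1 .$$

At $L=L'$, its directional derivatives are $\|L'\|_F$ times those of (2). Hence $L'$ is stationary for (2) exactly when it minimizes $\Phi_{L'}$ over $\mathcal C$.

**Algorithm 1** (linearized TNF iteration).

1. Solve (1) with weight $\lambda_0$ to obtain $L^{(0)}$, and form $\mathcal C$ and $\lambda$.
2. For $k=0,1,\dots$, choose any $L^{(k+1)}\in\arg\min_{L\in\mathcal C}\Phi_{L^{(k)}}(L)$.

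The inputs are $X$, $R_1$ and $R_2$. The rank, the scale and the corruption rate are not needed.

### 3.2 Complexity

Each step is a program of the form (1) with an added linear term and $2n$ ball constraints. We state the results for exact minimizers.

Approximate minimizers also suffice. Suppose that $R\le n$ and that each program is solved by a feasible point with objective gap at most $\beta\sigma$, where $\beta\le n^{-6}$. Then Theorem 3 holds with final Frobenius error at most $\sqrt\beta\,\sigma$; see Appendix B.

### 3.3 Convergence analysis

**Lemma 1.** *Under A1–A3, there is $c_\epsilon>0$ such that the following holds with high probability. Let $\|L'-L_0\|_*\le\delta\sigma$, and let $L$ minimize $\Phi_{L'}$ over $\mathcal C$. If $0<\|L-L_0\|_*\le\delta\sigma$, then*

$$\left(1+\frac{c_\epsilon\gamma}{\gamma+R}\right)\|L-L_0\|_F+\frac{c_\epsilon\sigma}{\sqrt N}\le\|L'-L_0\|_F .$$

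The first term gives geometric decay, and the second forces termination. This yields our main result.

**Theorem 3.** *Under A1–A3, there is a constant $C_\epsilon$ such that, with high probability, Algorithm 1 satisfies*

$$L^{(k)}=L_0\qquad\text{for all }k\ge C_\epsilon(1+R/\gamma)\log n .$$

*The event depends only on $\Xi$, so the conclusion holds simultaneously for all error magnitudes allowed by A3.*

## 4 Comparison with the convex model

We say that (1) *fails* if there is no $\lambda>0$ for which $L_0$ is a minimizer. Adding constraints that hold strictly at $L_0$, such as the slice bounds, cannot repair such a failure.

**Theorem 4.** *Suppose that $p\to0$, $\nu_1\to\infty$ and $p\sqrt N\le(2-\epsilon)\nu_1$. Then (1) fails with high probability, for all error magnitudes.*

Our first application is the synthetic model of [22].

**Corollary 1.** *Let $L_0=F_1F_2^*$, where $F_1,F_2\in\mathbb R^{n\times r\times n_3}$ have independent $\mathcal N(0,1/n)$ entries, independent of $\Xi$. Let the errors be $\pm1$, let $R_1=R_2=\log n$, and let $p^2N=\chi\log n$ with $\chi>0$ fixed. With high probability:*

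1. *If $\chi>\pi$, Algorithm 1 returns $L_0$ after $O(\log^{3/2}n)$ steps.*
2. *If $\chi<\pi$, the TNF objective has a descent direction at $L_0$ for every $\lambda$.*
3. *If $\chi<5\pi$, the convex model (1) fails.*

Errors as large as these could also be located by thresholding $X$. Thus Corollary 1 compares the two models and is not an information-theoretic statement. The next corollary covers errors of arbitrary size.

**Corollary 2.** *Let $n_3=r=1$ and $L_0=x\mathbf 1^\top$. Suppose that the first $q\ge1$ entries of $x$ equal $h$ and the others are $\pm1$, where $h\to\infty$ and $qh^4\log^3n=o(n)$. Take $R_1=3h$ and $R_2=3$.*

1. *If $p\sqrt n=(1+\epsilon)\sqrt{2\log n}+4C_0\sqrt h$, Algorithm 1 recovers $L_0$ with high probability, for all error magnitudes. If all magnitudes are at least $80h$, the term $4C_0\sqrt h$ can be dropped.*
2. *If $p\sqrt n\le(2-\epsilon)h$, the convex model fails with high probability.*
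3. *If $p\sqrt n\le(1-\epsilon)\sqrt{2\log n}$, every estimator has worst-case probability of exact recovery tending to zero on this class.*

For $\sqrt{\log n}\ll h\ll\log n$, Algorithm 1 attains the information-theoretic threshold, including its constant. The convex model misses it by an unbounded factor.

For $q=1$ and $h=n^a$ with $0<a<1/4$, the convex model needs $p\gtrsim n^{a-1/2}$. Algorithm 1 succeeds at $p\asymp n^{(a-1)/2}$ for arbitrary errors, and at $p\asymp\sqrt{(\log n)/n}$ for large errors.

## 5 Conclusions

At fixed rank, and for nearly equal singular values, the TNF ratio removes the shrinkage that makes the convex model fail on its largest slices. Under our spreading assumptions and slice bounds, a linearized iteration turns this into exact recovery. When the correction terms in A3 are negligible, it succeeds down to the threshold at which the true tensor stops being stationary.

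We have not treated growing rank, the TNF$+$ model, or the particular ADMM solver of [22]. We do not know whether the slice bounds or the term $\sqrt{R_1R_2}$ can be removed. For singular values of substantially different sizes, we claim no advantage over (1).

## Appendix A. Preliminary lemmas

Throughout Appendices A and B we assume A1–A3 and rescale so that $\sigma=1$. Every $o(1)$ is uniform over the tensors under discussion. The assumptions give

$$\gamma\ge\sqrt{2\log n},\qquad \gamma\le p\sqrt N=O(\gamma),\qquad (\gamma+R)\delta\to0 .$$

Every horizontal slice of $U$ and $V$ has norm at most $M/\sqrt N+\omega=o(1/\log n)$.

Put $P=UU^*$, $Q=VV^*$ and $H^\perp=(\mathcal I-P)H(\mathcal I-Q)$. Define

$$\ell(H)=\|E_0-H\|_1-\|E_0\|_1,\qquad \ell_0(H)=\|H_\Gamma\|_1-\langle\Xi,H\rangle .$$

Then $\ell_0$ is the directional derivative of $\ell$ at zero, and $\ell\ge\ell_0$.

### A.1 The random event

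**Lemma A.1.** *With high probability, the following hold.*

*(a) $\|\Xi\|\le(2+o(1))\sqrt N$.*

*(b) All horizontal slices of $\Xi V$ and $\Xi^*U$ have norm at most $(1+o(1))\sqrt{2\log n}$. At most $n/\gamma^4$ of them have norm above $M$.*

*(c) For every representation $H=AV^*+UB^*+Z$,*
$$\big|\|H_\Gamma\|_1-p\|H\|_1\big|\le o(1)\left(\|A\|_{2,1}+\|B\|_{2,1}+\sqrt N\|Z\|_*\right).$$

*(d) For all $A,B\in\mathbb R^{n\times r\times n_3}$, with $K=AB^*$,*
$$\|K_\Gamma\|_1+p\|K\|_1+|\langle\Xi,K\rangle|\le Cp\sqrt N\left(\|A\|_F\|B\|_{2,1}+\|A\|_{2,1}\|B\|_F\right).$$

*Proof.* Write $\Xi=\Xi'-\Xi'_\Gamma$, where $\Xi'$ is a tensor of uniform signs independent of $\Gamma$.

(a) Each Fourier slice of $\Xi'$ has i.i.d. bounded centered entries of variance $n_3$. Its norm is therefore $(2+o(1))\sqrt N$ [2, Ch. 5]. The matrix Bernstein inequality [18] gives $\mathbb E\|\Xi'_\Gamma\|\le C(\sqrt{pN\log n}+\log n)=o(\sqrt N)$.

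(b) For a unit $a$, the variable $\langle(\Xi V)_i,a\rangle=\langle\Xi_i,aV^*\rangle$ has tail at most $e^{-z^2/2}$. An $\alpha$-net in the fixed dimension $rn_3$ gives
$$\mathbb P(|(\Xi V)_i|>z)\le C_\alpha e^{-(1-\alpha)^2z^2/2}.$$
The same holds for $\Xi^*U$. A union bound proves the first claim. Markov's inequality proves the second, since $e^{-M^2/8}=o(\gamma^{-4})$.

(c) Take the supremum of the left side over representations for which the bracket is at most one. By symmetrization and the contraction principle [12, Theorem 4.12], its expectation is at most

$$4\,\mathbb E\sup|\langle\Xi'_\Gamma,H\rangle|=4\,\mathbb E\max\left\{\max_i|(\Xi'_\Gamma V)_i|,\ \max_j|((\Xi'_\Gamma)^*U)_j|,\ \frac{\|\Xi'_\Gamma\|}{\sqrt N}\right\}.$$

Bernstein's inequality bounds this by $C(\sqrt{p\log n}+\max(\nu_1,\nu_2)N^{-1/2}\log n)=o(1)$. Now apply Markov's inequality.

(d) Let $T$ be a frontal slice of $\Xi$ or of $\mathbf 1_\Gamma-p$. By Hoeffding's inequality and a union bound over supports and nets, every $k\times k$ submatrix of $T$ has norm at most $C\sqrt{k\log n}$, for all $k$.

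If $\|x\|_1\le\sqrt k\|x\|_2$, cutting the sorted entries into blocks writes $x$ as a sum of $k$-sparse vectors whose Euclidean norms total at most $2\|x\|_2$. Choosing the least $k$ that works for both $x$ and $y$ gives

$$|x^\top Ty|\le C\sqrt{\log n}\,(\|x\|_1\|y\|_2+\|x\|_2\|y\|_1).$$

The quantity $\langle\Xi,K\rangle$ is a sum of boundedly many such forms in the columns of the frontal slices of $A$ and $B$. For the other two terms, use $|K_{ijk}|\le|A_i||B_j|$. The centered mask is covered by the same estimate, and its mean contributes at most $pn_3\sqrt n\|A\|_F\|B\|_{2,1}$. ∎

We work on this event until the end of Appendix B. The arguments that follow are deterministic.

### A.2 A lower bound on the loss

Let $U^\circ$ be $U$ with its horizontal slices of norm above $M/\sqrt N$ set to zero. Put $\tilde U=U^\circ(U^{\circ*}U^\circ)^{-1}$. Then

$$\tilde U^*U=\mathcal I,\qquad \|\tilde U-U\|\le C\omega,\qquad |\tilde U_i|\le 2M/\sqrt N .$$

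Define $\tilde V$ likewise. To a tensor $H$ with $\|H\|_*\le\delta$ we associate

$$A=H\tilde V,\quad B=H^*\tilde U,\quad G=\tilde U^*H\tilde V,\quad Z=H-AV^*-UB^*,\quad K=AS^{-1}B^*,$$

and $\Lambda=\|A\|_{2,1}+\|B\|_{2,1}$. The slice bounds on $\tilde U$ and $\tilde V$ give

$$\Lambda\le4M\|H\|_1/\sqrt N,\qquad \|G\|_*\le2M\Lambda/\sqrt N. \tag{3}$$

Since $\|S^{-1}\|\le2$ and $\gamma\delta\to0$, Lemma A.1(d) gives

$$\|K_\Gamma\|_1+p\|K\|_1+|\langle\Xi,K\rangle|=o(\Lambda). \tag{4}$$

The map $\Pi(T)=(\mathcal I-U\tilde U^*)T(\mathcal I-\tilde VV^*)$ satisfies $\Pi(T)=\Pi(T^\perp)$. Hence $\|\Pi(T)\|_*\le(1+o(1))\|T^\perp\|_*$. We have $Z=\Pi(H)-UGV^*$. Also $\tilde U^*K=GS^{-1}B^*$ and $K\tilde V=AS^{-1}G$, so $\|K-\Pi(K)\|_*\le C\|G\|_*$. Therefore, for $\theta\in\{0,1\}$,

$$\|Z-\theta K\|_*\le(1+o(1))\|(H-\theta K)^\perp\|_*+CM\Lambda/\sqrt N. \tag{5}$$

Put $m=\gamma/(\gamma+R)$ and define the exceptional indices

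$$I=\{i:\ \sqrt N|U_i|>M\ \text{ or }\ |(\Xi V)_i|>M\ \text{ or }\ \sqrt N|A_i|>m\}.$$

Define $J$ in the same way from $V$, $\Xi^*U$ and $B$. Then

$$|I|+|J|\le Cn(\omega^2+\gamma^{-4}+\delta^2/m^2)=o(n/\gamma^2),$$

so $p\sqrt{|I|+|J|}\to0$. Let $\Lambda'=\sum_{i\in I}|A_i|+\sum_{j\in J}|B_j|$.

**Lemma A.2.** *For $\|H\|_*\le\delta$ and $\theta\in\{0,1\}$,*

$$\ell_0(H-\theta K)\ge\left((1-o(1))\gamma-\sqrt{2\log n}\right)\Lambda'+\frac{\sqrt\gamma}5\Lambda-(2+o(1))\sqrt N\|(H-\theta K)^\perp\|_* .$$

*Proof.* Write $T=H-\theta K=AV^*+UB^*+Z'$, where $Z'=Z-\theta K$. For $i\in I$, the definition of $\kappa$ gives

$$\kappa|A_i|\le\|A_iV^*\|_1\le\sum_{j\notin J,\,k}|T_{ijk}|+n_3|A_i|\sum_{j\in J}|V_j|+n_3|U_i|\|B\|_{2,1}+\sqrt N|Z'_i| .$$

Sum over $I$ and add the corresponding inequalities for $J$. The blocks $I\times J^c$ and $I^c\times J$ are disjoint. By Cauchy–Schwarz and $p\sqrt{|I|+|J|}\to0$,

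$$p\|T\|_1\ge\gamma\Lambda'-o(1)(\Lambda+\sqrt N\|Z'\|_*). \tag{6}$$

By (3) and (4), we also have

$$p\|T\|_1\ge\left(\gamma^{2/3}/4-o(1)\right)\Lambda. \tag{7}$$

Average (6) and (7) with weights $1-\gamma^{-1/6}$ and $\gamma^{-1/6}$. Lemma A.1(c) then replaces $p\|T\|_1$ by $\|T_\Gamma\|_1$. Parts (a) and (b) give

$$\langle\Xi,T\rangle\le(1+o(1))\sqrt{2\log n}\,\Lambda'+M\Lambda+(2+o(1))\sqrt N\|Z'\|_* .$$

Subtract this, and use (5) and $M=o(\sqrt\gamma)$. ∎

### A.3 Localization and curvature

**Lemma A.3.** *Let $0\le c\le3$, $0.3\le\lambda'\sqrt N\le0.35$ and $d=c\|L'-L_0\|_F=o(\delta)$. Put*
$$\Phi(L)=\|L\|_*-c\langle L',L\rangle+\lambda'\|X-L\|_1.$$
*If $\Phi(L)\le\Phi(L_0)$, then $\|L-L_0\|_*\le C(\omega+d)$.*

*Proof.* Let $H=L-L_0$. By convexity it suffices to treat $\|H\|_*\le\delta$, since the conclusion then excludes $\|H\|_*=\delta$.

Put $b=\|L\|_*-\langle UV^*,L\rangle$. The subgradient inequality at $L_0$ gives $b\ge\|H^\perp\|_*$. Next let $T=U^*LV$ and $D=(\mathcal I-P)HV$, so that $(LV)^*LV=T^*T+D^*D$. Concavity of the trace of the square root, applied in each Fourier slice, gives

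$$\|L\|_*\ge\|LV\|_*\ge\|T\|_*+\frac{\|D\|_F^2}{2\|LV\|}.$$

Thus $b\ge\|D\|_F^2/4$. Similarly $b\ge\|U^*H(\mathcal I-Q)\|_F^2/4$. Put $g=\|U^*HV\|_*$. Splitting $H$ into its four blocks, and using $b,g\le2\delta$, we get

$$\|H\|_*^2\le(g+b+C\sqrt b)^2\le C(g+b).$$

On the other hand,

$$0\ge\Phi(L)-\Phi(L_0)=b+\langle UV^*-cL_0,H\rangle-c\langle L'-L_0,H\rangle+\lambda'\ell(H).$$

The two middle terms total at least $-2g-d\|H\|_F$. Lemma A.2 and (3) give $\lambda'\ell(H)\ge3\|G\|_*-3b/4$. Moreover $\|G\|_*\ge g-C\omega\|H\|_F$. Hence $b/4+g\le C(\omega+d)\|H\|_*$, which proves the lemma. ∎

The next lemma is where the ratio is used. The linear term cancels both the shrinkage of the nuclear norm and its curvature along tensors of rank $r$, up to a factor $\eta+\delta$. The correction $K$ accounts for the bending of that set of tensors.

**Lemma A.4.** *Let $L=L_0+H$ with $\|H\|_*\le\delta$, let $W\in\partial\|L\|_*$, and let $|c-1|\le2\eta+C\delta$. For $\theta\in\{0,1\}$,*

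$$\begin{aligned}\langle W-cL,H+\theta K\rangle\ge{}&(1-o(1))\|(H-\theta K)^\perp\|_*-C(1-\theta)\|K\|_*\\&-C(\eta+\delta)\left(\|U^*HV\|_*+\|H\|_F^2\right).\end{aligned}$$

*Proof.* Write $L=L_1+L_2$, where $L_1=\hat U\hat S\hat V^*$ keeps the $r$ largest singular values of each Fourier slice. Let $\hat P$ and $\hat Q$ be its projections, with complements $\hat P_\perp$ and $\hat Q_\perp$. Let $+$ denote the pseudoinverse. The nonzero singular values of $L_0$ are at least $1/2$, so the Weyl and Wedin bounds [17] give

$$\|L_2\|+\|\hat P-P\|+\|\hat Q-Q\|+\|L_1^+-L_0^+\|\le C\|H\| .$$

We claim that each of

$$K^\perp,\qquad \hat P_\perp K\hat Q_\perp,\qquad L_1^\perp,\qquad \hat P_\perp L_0\hat Q_\perp \tag{8}$$

is within $C\delta\|H\|_F^2$ of $(HL_0^+H)^\perp$ in nuclear norm. All have bounded tubal rank, so spectral norm estimates suffice.

For the first two, use $K=H\tilde VS^{-1}\tilde U^*H$ and $\omega\le\delta$. For the third, $L_1=LL_1^+L$ gives $L_1^\perp=(HL_1^+H)^\perp$. For the fourth,

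$$\hat P_\perp L_0\hat Q_\perp=(L_2-\hat P_\perp H)L_0^+(L_2-H\hat Q_\perp).$$

Here $L_2L_0^+=L_2(L_0^+-L_1^+)$ has norm at most $C\|H\|^2$, and so does $L_0^+L_2$. This proves the claim.

We have $W=\hat U\hat V^*+W_2$, where $W_2=\hat P_\perp W_2\hat Q_\perp$, $\|W_2\|\le1$ and $\langle W_2,L_2\rangle=\|L_2\|_*$. Thus

$$W-cL=\hat U(\mathcal I-c\hat S)\hat V^*+(W_2-cL_2).$$

Since $\|\mathcal I-c\hat S\|\le C(\eta+\delta)$, the first summand contributes, in absolute value, at most

$$C(\eta+\delta)\|\hat P(H+\theta K)\hat Q\|_*\le C(\eta+\delta)(\|U^*HV\|_*+\|H\|_F^2).$$

For the second summand, note that

$$\hat P_\perp(H+\theta K)\hat Q_\perp=L_2-\hat P_\perp L_0\hat Q_\perp+\theta\hat P_\perp K\hat Q_\perp .$$

By (8), its contribution is at least $(1-C\delta)\|L_2\|_*-C(1-\theta)\|K\|_*-C\delta\|H\|_F^2$. Finally, (8) gives

$$\|L_2\|_*\ge\|H^\perp-L_1^\perp\|_*\ge\|(H-\theta K)^\perp\|_*-(1-\theta)\|K\|_*-C\delta\|H\|_F^2 .\qquad∎$$

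## Appendix B. Convergence proof

Lemma A.3 with $c=0$ gives

$$\|L^{(0)}-L_0\|_*\le C\omega=o(\delta). \tag{9}$$

In particular, $\|L^{(0)}\|=1+o(1)$, and $L_0$ is interior to $\mathcal C$.

### Proof of Lemma 1

Put $c=\|L'\|_*/\|L'\|_F^2$ and $\lambda'=\lambda\|L'\|_F$. Then $|c-1|\le2\eta+C\delta$ and $\lambda'\sqrt N\to1/3$. Let $H=L-L_0$. Take $\theta=0$ under A3(a) and $\theta=1$ under A3(b), and define

$$\xi=H+\theta K,\qquad \Psi=\frac{\gamma\Lambda'+\sqrt\gamma\,\Lambda}{\sqrt N}+\|(H-\theta K)^\perp\|_* .$$

By (5), $\|Z-\theta K\|_*\le C\Psi$. By (3), $\|G\|_*=o(\Psi)$.

*Step 1: quadratic terms.* Since $L\in\mathcal C$, we have $|A_i|\le2R_1/\sqrt N$ and $|B_j|\le2R_2/\sqrt N$. The definitions of $I$ and $J$ therefore give

$$\sqrt N\|A\|_F^2\le2R_1\Lambda'+m\Lambda,\qquad \sqrt N\|B\|_F^2\le2R_2\Lambda'+m\Lambda .$$

Now $\|K\|_*\le2\|A\|_F\|B\|_F$, $Rm\le\gamma$ and $\sqrt{\gamma\Lambda'\Lambda}\le\gamma^{-1/4}\sqrt N\,\Psi$. Hence

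$$\|K\|_*\le4\sqrt{R_1R_2}\,\Lambda'/\sqrt N+o(\Psi). \tag{10}$$

Next, $U^*HV=U^*A+B^*V+U^*ZV$ and $\tilde U^*Z\tilde V=-G$. It follows that

$$\|U^*HV\|_*\le\sum_i|U_i||A_i|+\sum_j|V_j||B_j|+\|G\|_*+C\omega\|Z\|_* .$$

Also $\|H\|_F^2\le C(\|A\|_F^2+\|B\|_F^2+\delta\|Z-\theta K\|_*)$. Together these give

$$\|U^*HV\|_*+\|H\|_F^2\le CR\Lambda'/\sqrt N+o(\Psi). \tag{11}$$

Using also $\|H\|_F\le C(\Lambda+\|Z-\theta K\|_*)$, we obtain

$$m\|H\|_F^2+\|H\|_F/\sqrt N\le C\Psi. \tag{12}$$

*Step 2: the loss.* Let $Y\in\partial\ell(H)$. At a clean entry, $Y\xi\ge|H|-\theta|K|$.

At a corrupted entry, write $Y=-\Xi+\varphi$. If $\varphi\ne0$, then $\varphi$ has the sign of $H$ and $|H|\ge|E_0|$ at that entry. When $\theta=1$, A3(b) gives $|K|\le8R_1R_2/N\le|E_0|$ there. So $\varphi\xi\ge0$ for either value of $\theta$. Summing over the entries and using (4),

$$\langle Y,\xi\rangle\ge\ell_0(H-\theta K)-2\theta\left(\|K_\Gamma\|_1+|\langle\Xi,K\rangle|\right)=\ell_0(H-\theta K)-o(\Lambda).$$

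*Step 3: a positive slope.* Combine Step 2 with Lemmas A.2 and A.4 and with (10)–(11). For all $W\in\partial\|L\|_*$ and $Y\in\partial\ell(H)$,

$$\begin{aligned}\langle W-cL+\lambda'Y,\xi\rangle\ge{}&\lambda'\left(\gamma-\sqrt{2\log n}-C_1\left(\eta R+(1-\theta)\sqrt{R_1R_2}\right)\right)\Lambda'\\&+\frac{\lambda'\sqrt\gamma}5\Lambda+\frac14\|(H-\theta K)^\perp\|_*-o(\Psi),\end{aligned}$$

where $C_1$ depends only on $r$ and $n_3$. Choose $C_0=2C_1$. By A3, the bracket is at least $\epsilon\gamma/(1+\epsilon)$. Hence, for some $c_\epsilon'>0$,

$$\langle W-cL+\lambda'Y,\xi\rangle\ge c'_\epsilon\Psi. \tag{13}$$

*Step 4: optimality.* Suppose that the constraint on $L_i$ is active. Then $|(L_0)_i|\le|L_i|/2$, so $\langle L_i,H_i\rangle\ge|L_i|^2/2$. Also $|K_i|\le C\delta|A_i|=o(|L_i|)$. Thus $\langle L_i,\xi_i\rangle>0$. The lateral constraints are treated in the same way, so $-\xi$ is a feasible direction at $L$.

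Since $L$ is a minimizer, some $W$ and $Y$ satisfy $\langle W-cL'+\lambda'Y,\xi\rangle\le0$. Subtracting this from (13) gives

$$c'_\epsilon\Psi\le c\langle L'-L,H+\theta K\rangle .$$

By (12), $|\langle L'-L,K\rangle|\le C\delta\|H\|_F^2=o(\Psi)$. Since $0<c\le3$, we conclude that

$$\|H\|_F^2+\frac{c'_\epsilon}4\Psi\le\|L'-L_0\|_F\|H\|_F .$$

Insert (12) and divide by $\|H\|_F$. ∎

### Proof of Theorem 3

Put $H^{(k)}=L^{(k)}-L_0$. We show by induction that $\|H^{(k)}\|_*\le\delta$ and $\|H^{(k)}\|_F\le\|H^{(0)}\|_F$. The case $k=0$ is (9).

Given these bounds at step $k$, Lemma A.3 yields $\|H^{(k+1)}\|_*\le C\omega\le\delta$. Then either $H^{(k+1)}=0$ or Lemma 1 applies. In both cases the induction continues.

By Lemma 1, each nonzero error is smaller than its predecessor by the factor $1+c_\epsilon m$. Once the error is below $c_\epsilon/\sqrt N$, all later errors vanish. This takes at most $C_\epsilon m^{-1}\log n$ steps. ∎

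For the approximate minimizers of Sect. 3.2, the proof of Lemma A.3 gives the bound $C(\omega+d+\sqrt\beta)$. Ekeland's principle provides a feasible point within $\sqrt\beta$ of the computed one. Its objective value is no larger, and its derivatives in feasible unit directions are at least $-\sqrt\beta$. At that point Step 4 acquires an error $C\sqrt\beta\|H\|_F=o(\Psi)$. The same induction applies, because the displacement $\sqrt\beta$ is $o(1/\sqrt N)$.

### Proof of Theorem 1

The first claim is (9). A stationary point $L\ne L_0$ in the ball would contradict Lemma 1 with $L'=L$. Finally, a minimizer of $\Phi_{L_0}$ over $\mathcal C$ lies in the ball by Lemma A.3, and equals $L_0$ by Lemma 1. So $L_0$ is stationary. ∎

## Appendix C. Lower bounds and examples

We use Kolmogorov's lower bound [12, Lemma 8.1]. Consider a sum of independent centered variables, each bounded by $b_n$, with total variance tending to one. If $z_n\to\infty$ and $b_nz_n\to0$, the sum exceeds $z_n$ with probability at least $\exp(-(1+o(1))z_n^2/2)$.

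For $y=aV^*$, let $H^{i,y}$ have $i$th horizontal slice $y$ and all other slices zero. The nuclear norm has the two-sided derivative $\langle UV^*,H^{i,y}\rangle$ at $L_0$ in this direction. Moreover,

$$\ell_0(H^{i,y})=p\|y\|_1-\zeta_i, \tag{14}$$

where $\zeta_i$ is a sum of independent centered terms bounded by $2\|y\|_\infty$. Its variance is $(1-p^2)\|y\|_F^2$. The variables for different $i$ are independent.

### Proof of Theorem 2

By symmetry, assume that $\kappa=\|y\|_1$ for a unit $y=aV^*$. For each $i$, choose $y_i=\pm y$ so that the derivative of $\|L\|_*/\|L\|_F$ along $H^{i,y_i}$ is nonpositive. This choice does not depend on $\Xi$.

By Kolmogorov's bound, $\zeta_i>(1-\epsilon/2)\sqrt{2\log n}$ with probability at least $n^{-1+\epsilon/2}$. With high probability this occurs for some $i$. Then (14) is negative, so the direction decreases the objective for every $\lambda$. ∎

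### Proof of Theorem 4

We first show that, whenever $p\to0$ and $\alpha\in(0,1)$ is fixed, with high probability

$$L_0\text{ minimizes (1)}\quad\Longrightarrow\quad\lambda\le\frac1{(2-2\alpha)\sqrt N}. \tag{15}$$

Let $\Xi'$ be the full sign tensor from Lemma A.1. By the quarter-circle law [2], the matrix $\sum_k\Xi'_{::k}$ has $t\ge c_\alpha n$ singular values above $(2-\alpha)\sqrt N$. Let $u_l,v_l$ be the corresponding singular vectors, and let every frontal slice of $H$ equal $\sum_{l\le t}u_lv_l^\top$. Then

$$\|H\|_*=t,\qquad \langle\Xi',H\rangle\ge(2-\alpha)t\sqrt N,\qquad \|H_\Gamma\|_1\le\sqrt{|\Gamma|n_3t}=o(t\sqrt N).$$

The derivative of (1) along $H$ is at most $t+\lambda(2\|H_\Gamma\|_1-\langle\Xi',H\rangle)$. This proves (15).

Now choose $i$ with $\sqrt N|U_i|=\nu_1$, and put $y=-U_iV^*/|U_i|$. By (14), the derivative of (1) along $H^{i,y}$ is at most

$$-\nu_1/\sqrt N+\lambda(p\sqrt N+|\zeta_i|).$$

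Since $\zeta_i$ has variance at most one, $|\zeta_i|=o(\nu_1)$ with high probability. For $2\alpha<\epsilon$, the derivative is negative for every $\lambda$ allowed by (15). ∎

### Proof of Corollary 1

Rescale $X$ so that the factors have variance $1/N$. The errors keep a constant magnitude. With high probability $\|F_l^*F_l-\mathcal I\|\le n^{-1/3}$ for $l=1,2$. Thus $\sigma\to1$ and $\eta=O(n^{-1/3})$. Also $U=F_1T_1$ and $V=F_2T_2$ with invertible $T_l$ satisfying $\|T_l\|\le2$.

Gaussian tails give $\nu_1,\nu_2=O(\sqrt{\log n})$. For unit $a$, each entry of $aF_l^*$ is $\mathcal N(0,1/N)$, and different tubes are independent. The uniform law of large numbers on the fixed-dimensional unit sphere gives

$$\kappa=(1+o(1))\sqrt{2N/\pi},\qquad \gamma^2=(2\chi/\pi+o(1))\log n .$$

Since $M\asymp(\log n)^{1/6}$, Gaussian tails and Markov's inequality show that $\omega$ is smaller than every fixed negative power of $\log n$. Parts 1 and 2 now follow from Theorem 3, case (b), and Theorem 2.

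For part 3, fix a unit $a$ and put $y=aF_2^*$. Since

$$UV^*F_2=F_1(F_2^*VS^{-1}V^*F_2)=F_1(\mathcal I+o(1)),$$

we have, uniformly in $i$,

$$\sqrt N\langle UV^*,H^{i,y}\rangle=-g_i+o(\sqrt{\log n}),\qquad g_i=-\sqrt N\langle(F_1)_i,a\rangle .$$

Given $F_2$, the $g_i$ are independent standard normals, independent of the $\zeta_i$. Define $z$ by $5z^2=(2-\alpha)\log n$. The event $\{g_i\ge2z,\ \zeta_i\ge z\}$ has probability at least $n^{-1+\alpha/2-o(1)}$, so with high probability it occurs for some $i$.

For that $i$ and every $\lambda$ allowed by (15), the derivative of (1) along $H^{i,y}$, divided by $\lambda$, is at most

$$\sqrt{(2\chi/\pi)\log n}-(5-4\alpha)z+o(\sqrt{\log n}).$$

As $\alpha\to0$, $(5-4\alpha)z/\sqrt{\log n}$ tends to $\sqrt{10}$. The derivative is therefore negative when $\chi<5\pi$ and $\alpha$ is small. ∎

### Proof of Corollary 2

Here $\eta=0$, $\sigma=(1+o(1))n$, $\kappa=(1-o(1))\sqrt n$ and $\nu_2=1$. Also $\nu_1=(1-o(1))h\le h$ and, for $p$ as in part 1, $\omega^2\le qh^2/n$. The hypothesis on $q$ and $h$ then gives A2. Parts 1 and 2 follow from Theorems 3 and 4, applied with $\epsilon/2$.

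For part 3, draw the $n-q$ signs $x_i$ independently and uniformly. Put errors of magnitude one in the first $q$ rows. In a row with $x_i=1$, let a positive error produce the observed value $2$. Let a negative error produce $-1$ with probability $2p/(1-p)$, and $-2$ otherwise. The observed values $(-2,-1,1,2)$ then have probabilities

$$\left(\frac{1-3p}2,\ p,\ p,\ \frac{1-p}2\right).$$

Use the mirror image when $x_i=-1$. This respects the sign model of Sect. 2.2.

The rows are independent. The rule that maximizes the probability of exact recovery therefore decides each $x_i$ separately, by comparing the numbers of entries equal to $2$ and to $-2$. When $x_i=1$, their difference has mean $pn$ and variance $(1-o(1))n$.

By Kolmogorov's bound, each decision is wrong with probability at least $n^{-1+\epsilon/2}$. All decisions are right with probability at most $(1-n^{-1+\epsilon/2})^{n-q}\to0$. The worst-case success probability of any estimator is at most this average. ∎
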